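# A Necessary and Sufficient Discrepancy for Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrepancy bounds give sufficient conditions for unsupervised domain adaptation, and adversarial algorithms try to enforce them. We give a condition that is also necessary, for every hypothesis class and every pair of domains. The Panel Disparity Discrepancy $\Delta_{t,J}$ is the largest target disagreement that can stay hidden from the best random panel of discriminators, each of which scores one source example at a time. With $k$ classes and $1\le J\le n$, the smallest target error that any learner can guarantee from $n$ source labels with probability $1-e^{-J}$ lies between $\frac14\Delta_{Cn^2\log k/J,\,J}$ and $\Delta_{n/6,\,J}$. No convexity, smoothness, capacity or noise assumption is made. The discrepancy thus determines the optimal number of labels up to squaring at constant confidence, and up to a factor $O(\log k)$ at exponential confidence. The dependence on $n$, $J$ and $k$ is optimal for this quantity. A minimax algorithm attains the upper bound.

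## 1. Introduction

In unsupervised domain adaptation, a learner sees labels on a source domain and must predict on a target domain for which it has only unlabeled data. The basic questions are when this is possible and how many source labels it takes.

The standard theory answers with upper bounds. Ben-David et al. (2010a) and Mansour et al. (2009) control the target error by a discrepancy between the domains. Zhang et al. (2019) introduced the Margin Disparity Discrepancy (MDD), which covers multiclass scoring functions and leads directly to an adversarial algorithm.

These results leave two gaps. A large discrepancy does not show that adaptation is impossible, and the known lower bounds concern particular models or worst-case pairs of domains. The bounds also do not say whether a different kind of algorithm could succeed where every adversarial method fails.

We address both gaps with one theorem. Its main idea is to optimize over the adversary as well as the classifier. We show that any successful learner, however it works, yields a distribution over single-example discriminators that exposes every large target disagreement. Conversely, any such distribution yields a learner. The cost of this round trip is exactly of order $n^2\log k/\log(1/\delta)$ labels in the worst case, where $\delta$ is the failure probability. For fixed $k$, it is linear in $n$ for learners with exponentially small failure probability and for learners that tolerate a constant fraction of corrupted examples.

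The results concern sample complexity. We make no claim of computational efficiency.

## 2. Preliminaries

### 2.1 Learning Setup

Let $\mathcal X$ be a standard Borel space, let $\mathcal Y$ be a set of $k\ge2$ labels, and put $\mathcal Z=\mathcal X\times\mathcal Y$. The source and target marginals on $\mathcal X$ are $P$ and $Q$. The disparity of two classifiers is $\mathrm{disp}_Q(h,h')=Q(h\ne h')$.

A *task* $\theta=(f_\theta,h_\theta)$ consists of source label probabilities $f_\theta(x,y)$ and a classifier $h_\theta$ to be recovered on the target. Source examples have law $P_\theta(dx,y)=P(dx)f_\theta(x,y)$. If $P_0$ denotes $P$ with uniformly random labels, then

$$P_\theta\le kP_0. \tag{1}$$

Prior knowledge is an **arbitrary** nonempty set $\Theta$ of tasks. It may describe a realizable hypothesis class, or covariate shift with $h_\theta=\arg\max_y f_\theta(\cdot,y)$. For the agnostic setting of discrepancy theory, take all $(f,h)$ such that $h\in\mathcal H$ has source error at most $\lambda$. The target error of any $\hat h$ differs from $\mathrm{disp}_Q(\hat h,h)$ by at most the target error of $h$.

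A learner maps $n$ independent source examples and a random seed measurably to a classifier $\hat h$. It knows $\Theta$, $P$ and $Q$; Section 4.2 replaces the marginals by samples. The optimal error at confidence $1-e^{-J}$ is

$$\mathrm{err}^*_n(J)=\inf\Big\{\varepsilon\ge0:\ \text{some learner has }\ \sup_{\theta}\Pr\nolimits_\theta\big[\mathrm{disp}_Q(\hat h,h_\theta)>\varepsilon\big]\le e^{-J}\Big\}.$$

### 2.2 Critics and Panels

A *critic* is a measurable function $\phi:\mathcal Z\to[-\frac12,\frac12]$. Its *advantage* on two distributions is

$$\mathrm{adv}_\phi(p,p')=\mathbb E_p[\phi-\phi^2]-\mathbb E_{p'}[\phi+\phi^2]\ \le\ \tfrac12 .$$

This is a difference of means, penalized by second moments. We abbreviate $\mathrm{adv}_\phi(P_\theta,P_{\theta'})$ to $\mathrm{adv}_\phi(\theta,\theta')$.

A *panel* $\mu$ is the law of a random critic, jointly measurable in its randomness and its argument. Its score at strength $t>0$ is the soft maximum

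$$S_{\mu,t}(\theta,\theta')=\log\mathbb E_{\phi\sim\mu}\exp\big(t\,\mathrm{adv}_\phi(\theta,\theta')\big).$$

Note that $S_{\mu,t}(\theta,\theta)\le0$. Jensen's inequality gives

$$S_{\mu,\beta t}\le\beta S_{\mu,t}\qquad(0<\beta\le1). \tag{2}$$

## 3. Theoretical Guarantees

This section states the main results. **Proofs are in Appendices A–E.**

The disparity discrepancy of Zhang et al. (2019) is

$$d_{h,\mathcal H}(P,Q)=\sup_{h'\in\mathcal H}\big(\mathrm{disp}_Q(h',h)-\mathrm{disp}_P(h',h)\big),$$

and MDD is its margin version. Two changes are needed to obtain a converse.

1. The bound should pay only for the discriminators that the target requires. It should not pay for the capacity of the whole class.
2. Pairs of hypotheses must be treated jointly. It matters whether one discriminator can expose many pairs at once, which a supremum over pairs cannot detect (Proposition 5.3).

### 3.1 Panel Disparity Discrepancy

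**Definition 3.1 (Panel Disparity Discrepancy, PDD).** For $t>0$ and $J\ge0$, let

$$\Delta_{t,J}(P,Q)=\inf_\mu\ \sup\big\{\mathrm{disp}_Q(h_\theta,h_{\theta'}):\ \theta,\theta'\in\Theta,\ S_{\mu,t}(\theta,\theta')\le J\big\}.$$

The definition involves no learner, no observed label and no product distribution. It is nondecreasing in $J$, and by (2) it is nonincreasing in $t$. One particular panel recovers the usual bound.

**Proposition 3.2.** Let $\Theta$ consist of the noiseless tasks of a finite class $\mathcal H$. Then

$$\Delta_{t,J}\le\max_{h\in\mathcal H}d_{h,\mathcal H}(P,Q)+\frac{4\log|\mathcal H|+2J}{t}.$$

PDD also has a dual description, in which only one critic needs to be considered at a time.

**Proposition 3.3 (Duality).** Let $\pi$ range over finitely supported distributions on pairs with $\mathrm{disp}_Q(h_\theta,h_{\theta'})\ge\varepsilon$.

- (a) If some $\pi$ has $\mathbb E_\pi e^{t\,\mathrm{adv}_\phi}\le e^J$ for every critic $\phi$, then $\Delta_{t,J}\ge\varepsilon$.
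- (b) If $\Delta_{t,J}>\varepsilon$, then some $\pi$ has $\mathbb E_\pi e^{t\,\mathrm{adv}_\phi}\le e^{J+1}$ for every critic $\phi$.

### 3.2 Domain Adaptation: Upper and Lower Bounds

**Theorem 3.4 (Main Theorem).** There is an absolute constant $C$ such that, for every $\Theta$, $P$, $Q$ and all $1\le J\le n$,

$$\frac14\,\Delta_{\frac{Cn^2\log k}{J},\,J}(P,Q)\ \le\ \mathrm{err}^*_n(J)\ \le\ \Delta_{\frac n6,\,J}(P,Q).$$

In particular, $\mathrm{err}^*_n(1)\to0$ as $n\to\infty$ if and only if $\Delta_{t,1}(P,Q)\to0$ as $t\to\infty$.

The left inequality is the substantial one. It applies to all learners, including improper learners and those that exploit relations among many examples. Its proof has three steps:

1. A learner provides $n$-sample tests between tasks that disagree on the target.
2. Subsampling twice turns a test with error $e^{-J}$ into a statistic whose mean gap and total squared sensitivity are both of order $J$.
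3. Freezing all but one argument of this statistic gives a critic with advantage of order $J/n$. Guessing the frozen labels costs a factor $k^{O(n)}$ in probability.

The proof uses only (1) and the triangle inequality. The theorem therefore holds for every measurable pseudometric loss and every i.i.d. model whose densities relative to a fixed probability measure are bounded by $K\ge2$, with $\log K$ in place of $\log k$.

When $J$ is proportional to $n$, both strengths in Theorem 3.4 are linear in $n$. Generalization bounds of the usual form reach this regime, so PDD captures their complexity term with only a linear loss.

**Corollary 3.5.** Suppose that $\mathrm{err}_n^*(J)\le\varepsilon_0+\sqrt{(D+J)/n}$ for all $n$ and $J$, where $D\ge1$. Then for every $\eta\in(0,1]$,

$$\Delta_{t,D}\le4(\varepsilon_0+\eta)\quad\text{for some }t=O(D\eta^{-4}\log k).$$

The same regime describes adaptation from corrupted data.

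**Corollary 3.6 (Robust Adaptation).** Consider an adversary who sees the sample and replaces some of its examples.

- (a) Let $\tau\in(0,1]$ and $n\ge2/\tau^2$. Suppose that a deterministic learner, on every task, has error at most $\varepsilon$ with probability at least $\frac12$ against $\tau n$ replacements. Then $\Delta_{2Cn\tau^{-2}\log k,\ \tau^2n/2}\le4\varepsilon$.
- (b) If $\Delta_{t,J}<\varepsilon$ and $J\ge1$, then a learner with $\lceil8t\rceil$ labels has error at most $\varepsilon$ with probability at least $1-e^{-J}$ against $J$ replacements.

The factor $4$ matters for excess risk and for oracle inequalities. It can be replaced by an additive term. Fix measurable costs $c_\theta(x,y)\in[0,1]$. For a randomized classifier $b$, let

$$\mathrm{risk}(b,\theta)=\mathbb E_{x\sim Q}\sum_yb(x,y)\,c_\theta(x,y).$$

Call a bound $B:\Theta\to\mathbb R$ *$(t,J)$-certified* if there are a panel $\mu$ and randomized classifiers $(b_{\theta'})_{\theta'\in\Theta}$ such that

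$$S_{\mu,t}(\theta,\theta')\le J\quad\Longrightarrow\quad\mathrm{risk}(b_{\theta'},\theta)\le B(\theta).$$

**Theorem 3.7 (Arbitrary Risk Bounds).** Let $J\ge1$ and $\eta\in(0,1)$.

- (a) If $B$ is $(t,J)$-certified, then a learner with $\lceil6t\rceil$ labels has expected risk at most $B(\theta)+e^{-J}$ on every task.
- (b) If a learner with $n$ labels has expected risk at most $B(\theta)$ on every task, then $B+\eta$ is $(t,J)$-certified for some
$$t=O\big(n\eta^{-2}\,(n\log k+k+J+\log\tfrac1\eta)\big).$$

## 4. Algorithm

### 4.1 Minimax Optimization Problem

The learner first chooses a panel that nearly attains the infimum in Definition 3.1. This step uses no labels. Given source examples $z_1,\dots,z_n$, it then finds a task $\hat\theta$ that minimizes, to within $1$,

$$L(\theta')=\log\mathbb E_{\phi\sim\mu}\exp\Big(\sum_{i=1}^n\phi(z_i)-n\,\mathbb E_{P_{\theta'}}[\phi+\phi^2]\Big), \tag{3}$$

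and outputs $h_{\hat\theta}$. By the Gibbs variational formula, this is the game

$$\min_{\theta'}\ \max_{\rho}\ \ \mathbb E_{\phi\sim\rho}\Big[\frac1n\sum_{i=1}^n\phi(z_i)-\mathbb E_{P_{\theta'}}[\phi+\phi^2]\Big]-\frac{\mathrm{KL}(\rho\|\mu)}n .$$

The maximizing player tries to distinguish real labels from those generated by the candidate, and pays for departing from the panel.

**Theorem 4.1.** Fix a panel $\mu$, a true task $\theta$ and $J\ge1$. With probability at least $1-e^{-J}$ over the sample, for every $r\ge0$ and every replacement of at most $r$ examples,

$$S_{\mu,n/2}(\theta,\hat\theta)\le J+r+2 .$$

For $r=0$, inequality (2) gives $S_{\mu,n/6}(\theta,\hat\theta)\le J$. This proves the right inequality of Theorem 3.4.

### 4.2 Finite Unlabeled Samples

Suppose now that the learner has $m\ge n$ source inputs, the first $n$ of them labeled, and an independent unlabeled target sample. Let $\widehat P$ and $\widehat Q$ be the empirical marginals. From these alone, choose a panel within $\eta>0$ of attaining $\Delta_{n/2,J+2}(\widehat P,\widehat Q)$. Then run (3) with $\widehat P$ in place of $P$.

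For independent random signs $\sigma_i$, define

$$\mathfrak R_m=\mathbb E\sup_{\theta,y}\Big|\frac1m\sum_{i=1}^m\sigma_if_\theta(x_i,y)\Big|,\qquad \xi=\sup_{\theta,\theta'}\big|\mathrm{disp}_Q(h_\theta,h_{\theta'})-\mathrm{disp}_{\widehat Q}(h_\theta,h_{\theta'})\big|.$$

In this subsection we make the usual assumption that suprema and near-optimal choices are measurable.

**Theorem 4.2 (Generalization Bound).** Let $J\ge1$. With probability at least $1-e^{-J}$,

$$\mathrm{disp}_{\widehat Q}(h_{\hat\theta},h_\theta)\le\Delta_{n/2,J+2}(\widehat P,\widehat Q)+\eta .$$

If also $\frac32kn\,\mathfrak R_m+\frac{n^2}{8m}\le J$, then with probability at least $1-2e^{-J}$,

$$\mathrm{disp}_Q(h_{\hat\theta},h_\theta)\le\Delta_{n/10,J}(P,Q)+2\xi+2\eta .$$

The first bound depends only on unlabeled data. In the second, the capacity of the class affects only the amount of unlabeled data required.

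## 5. Analyses

We first show that neither side of Theorem 3.4 can be improved beyond constants.

**Proposition 5.1 (Sharpness).** For all $k\ge2$ and $2\le J\le n$:

- (a) some problem has $\mathrm{err}^*_{24n}(J)=0$ and $\Delta_{n^2\log k/(2J),\,J}=1$;
- (b) some problem has $\mathrm{err}^*_n(J)=1$ and $\Delta_{9n,J}=0$.

Next, Proposition 3.3 and Theorem 3.4 turn a calculation with one critic into a lower bound against all learners.

**Example 5.2.** The source is uniform on $M$ pairs of points with binary labels. The two labels in every pair have the same parity $s$, and $s$ is the label of the only target point.

Draw $\theta$ uniformly among tasks with $s=0$, and obtain $\theta'$ by flipping the label of the second point $x_j$ of each pair. For a critic $\phi$, put $w_j=\phi(x_j,0)-\phi(x_j,1)$. Then

$$2M\,\mathrm{adv}_\phi\le\sum_j\big(\sigma_jw_j-w_j^2/2\big)$$

with independent signs $\sigma_j$. Hence $\mathbb E\,e^{2M\mathrm{adv}_\phi}\le1$ and $\Delta_{2M,J}=1$. Adaptation is therefore impossible for $J\le n\le\sqrt{2MJ/(C\log2)}$. This is the birthday bound, with the confidence dependence familiar from identity testing (Diakonikolas et al., 2018).

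Finally, call a discrepancy *pairwise monotone* if it depends only on the source and target disparities of pairs of hypotheses, and does not increase when source disparities increase. The disparity discrepancy is of this kind. So is MDD for one-hot scores and margin at most $\frac12$.

**Proposition 5.3.** There are a realizable class, a target and two sources $P_A,P_B$ such that $\mathrm{disp}_{P_A}\le\mathrm{disp}_{P_B}$ on every pair of hypotheses, and:

- under $P_A$, $\mathrm{err}^*_n(J)=0$ for all $n\ge13J$;
- under $P_B$, $\mathrm{err}^*_n(1)=1$ for all $n$.

Every pairwise monotone discrepancy rates $P_B$ at least as favorably as $P_A$, so none of them characterizes adaptability.

## 6. Related Work

**Domain Adaptation Theory.** The bounds of Ben-David et al. (2010a), Mansour et al. (2009) and Zhang et al. (2019) have been refined by localization (Zhang et al., 2020) and by multiaccuracy (Stavropoulos, 2026). Ben-David et al. (2010b) and Ben-David and Urner (2012) construct hard instances. Hanneke and Kpotufe (2024) give rates that are optimal in the worst case over pairs of domains with a given modulus of transfer. Sharp rates are also known for smoothness classes (Kpotufe and Martinet, 2021; Zamolodtchikov, 2026). Theorem 3.4 applies separately to each class and each pair.

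**Statistical Queries and Testing.** The closest technical precedents are Blum et al. (2003) and Feldman and Ghazi (2017). They simulate queries on $n$ examples by exponentially many single-example queries, for labeled data and for models with bounded density ratio respectively. The idea of freezing and guessing all but one example is theirs. The hybrid argument of Feldman and Ghazi has tolerance of order $1/n$. Here that means advantage of order $1/n^2$, which would give strength $n^3\log k$ at every confidence level. The optimal rate and the linear regime come from Lemma B.1, which to our knowledge is new. Its entropy step is the proof of Chang's inequality by Impagliazzo et al. (2014).

Running a learner on guessed labels is due to Benedek and Itai (1991). Proposition 3.3 parallels the duality of Feldman (2017). Qualitative characterizations by single-example statistics go back to Le Cam and Schwartz (1960) for consistency, and to Blais and Yoshida (2019) for constant-sample testing.

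**Domain Adaptation Algorithm.** Adversarial methods fix a family of discriminators in advance (Ganin and Lempitsky, 2015; Zhang et al., 2019). Estimator (3) instead compares real and generated source labels through a panel designed for the target. It descends from estimation by tests and by minimum distance (Birgé, 1983; Yatracos, 1985). Designing the test functions for the loss is also central to the polyhedral estimates of Juditsky and Nemirovski (2020) for convex models.

## 7. Conclusion

For every class and every pair of domains, adaptation is possible exactly when PDD tends to zero, and a minimax algorithm then achieves it. PDD determines the label complexity up to a factor $O(\log k)$ at exponential confidence or a constant corruption rate. At constant confidence a quadratic gap remains, and Proposition 5.1 shows that closing it would require a different quantity.

## Appendix A. Properties of PDD

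**Proof of Proposition 3.2.** Let $\mu$ be uniform on the critics

$$\phi_{h,h'}(x,y)=\tfrac12\big(\mathbf 1[y=h(x)]-\mathbf 1[y=h'(x)]\big),\qquad h,h'\in\mathcal H.$$

The critic $\phi_{h,h'}$ has advantage $\frac12\mathrm{disp}_P(h,h')$ on the pair $(h,h')$. Thus $S_{\mu,t}\le J$ implies $\mathrm{disp}_P(h,h')\le(4\log|\mathcal H|+2J)/t$. Now use $\mathrm{disp}_Q\le\mathrm{disp}_P+d_{h,\mathcal H}$. ∎

**Proof of Proposition 3.3.** (a) Every panel has $\mathbb E_\pi e^{S_{\mu,t}}\le e^J$. Some pair in the support of $\pi$ therefore has score at most $J$.

(b) We use the minimax theorem of Fan (1953): if a function is affine in each of two arguments ranging over convex sets, and is upper semicontinuous in the first, whose range is compact Hausdorff, then $\max\inf=\inf\max$.

The critics form a weakly compact metrizable subset of the separable space $L^2(P_0)$. Every Borel probability measure on this set defines a panel, since separability provides jointly measurable versions.

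The map $\phi\mapsto\mathrm{adv}_\phi(\theta,\theta')$ is concave and, by (1), norm continuous. It is therefore weakly upper semicontinuous. Hence $\mathbb E_\mu\mathbb E_\pi e^{t\,\mathrm{adv}_\phi}$ is upper semicontinuous in $\mu$, and Fan's theorem applies. Since $\Delta_{t,J}>\varepsilon$, its $\max_\mu\inf_\pi$ value is at most $e^J$. Thus $\inf_\pi\sup_\phi\mathbb E_\pi e^{t\,\mathrm{adv}_\phi}\le e^J$. ∎

## Appendix B. The Lower Bound

Call a bounded measurable $g:\mathcal Z^N\to\mathbb R$ *$V$-stable* if there are measurable functions $g_1,\dots,g_N$, with $g_i$ not depending on $z_i$, such that everywhere

$$|g-g_i|\le1\quad\text{for all }i,\qquad\sum_{i=1}^N(g-g_i)^2\le V.$$

**Lemma B.1 (Double Subsampling).** Let $T:\mathcal Z^n\to[0,1]$ be measurable, let $5\le J\le n$, and put $N=16n$. There is a $6J$-stable $g:\mathcal Z^N\to\mathbb R$ such that, for all distributions $p,p'$,

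$$\mathbb E_{p^n}T\ge1-e^{-J}\ \text{ and }\ \mathbb E_{p'^n}T\le e^{-J}\quad\Longrightarrow\quad\mathbb E_{p^N}g-\mathbb E_{p'^N}g\ge J/2 .$$

*Proof.* For $I\subseteq[N]$, let $T_I$ be $T$ applied to the first $n$ examples indexed by $I$. Set $T_I=0$ if $|I|<n$. Write $\mathbb E_{R\subseteq I}$ for the average over all subsets of $I$, and put $\alpha=e^{-J}$. Define

$$u_I=\alpha+\mathbb E_{R\subseteq I}[1-T_R],\qquad v_I=\mathbb E_{R\subseteq I}\frac1{u_R},\qquad g=\log v_{[N]},\qquad g_i=\log v_{[N]\setminus i}.$$

Then $\alpha\le u_I\le1+\alpha$, and $g_i$ does not depend on $z_i$.

*Individual increments.* Let $i\notin R$. A uniform subset of $R\cup\{i\}$ omits $i$ with probability $\frac12$, so $u_{R\cup\{i\}}\ge u_R/2$. Also

$$v_{[N]}=\tfrac12v_{[N]\setminus i}+\tfrac12\,\mathbb E_{R\subseteq[N]\setminus i}\frac1{u_{R\cup\{i\}}}.$$

The last average lies between $0$ and $2v_{[N]\setminus i}$. Hence $r_i:=v_{[N]\setminus i}/v_{[N]}$ lies in $[\frac23,2]$, and $|g-g_i|=|\log r_i|\le\log2$.

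*Sum of squared increments.* Fix the sample. Define a probability measure on subsets of $[N]$ by

$$\omega(R)=\frac{2^{-N}}{u_R\,v_{[N]}}.$$

Its density relative to the uniform measure is at most $(1+\alpha)/\alpha$, so its relative entropy is at most $J+1$. Moreover, $\omega(i\notin R)=r_i/2$.

Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. Pinsker's inequality then gives

$$\sum_i\tfrac12(r_i-1)^2\le J+1 .$$

Since $|\log r|\le\frac32|r-1|$ for $r\ge\frac23$, we get $\sum_i(g-g_i)^2\le\frac92(J+1)\le6J$.

*The gap.* Let $R$ be a uniform subset of $[N]$ and $R'$ a uniform subset of $R$. The size of $R'$ is binomial with mean $4n$. Chernoff's bound gives $\Pr[|R'|<n]\le e^{-9n/8}\le\alpha$.

Under $p^N$, we therefore have $\mathbb E u_R\le3\alpha$. Two applications of Jensen's inequality give

$$\mathbb Eg\ge\mathbb E[-\log u_R]\ge J-\log3.$$

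Under $p'^N$, we have $\mathbb ET_{R'}\le\alpha$, so Markov's inequality gives $\Pr[u_R<\frac12]\le2\alpha$. Hence

$$\mathbb Eg\le\log\mathbb E[1/u_R]\le\log(2+2\alpha/\alpha)=\log4 .$$

The gap is at least $J-\log12\ge J/2$. ∎

**Lemma B.2 (Extracting a Panel).** Let $g:\mathcal Z^N\to\mathbb R$ be $V$-stable, let $0<G\le V$, and put $\gamma=G^2/(80VN)$. There is a single panel $\mu$ such that, for all distributions $p,p'\le kP_0$,

$$\mathbb E_{p^N}g-\mathbb E_{p'^N}g\ge G\quad\Longrightarrow\quad\mu\big\{\mathrm{adv}_\phi(p,p')\ge\gamma\big\}\ge\gamma k^{-N}.$$

*Proof.* In this proof $\pi$ is the circle constant. Put $c=G/(2\pi V)\le1$. Draw independently:

- $s\in(0,1)$ with density $1/(\pi\sqrt{s(1-s)})$;
- $i$ uniformly from $[N]$;
- $z_{-i}\sim P_0^{N-1}$.

Let $\mu$ be the law of

$$\phi=c\sqrt{s(1-s)}\;\psi,\qquad\text{where }\ \psi(z_i)=(g-g_i)(z_1,\dots,z_N).$$

Since $|\psi|\le1$, this is a critic.

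Fix $p,p'$ as in the statement. Put $p_s=sp+(1-s)p'$ and $F(s)=\mathbb E_{p_s^N}g$. Let $\nu$ be the law of the same construction with $z_{-i}$ drawn from $p_s^{N-1}$. Since $p_s\le kP_0$, we have $\nu\le k^N\mu$.

The function $F$ is a polynomial. Because $g_i$ does not depend on $z_i$, the product rule gives

$$\mathbb E_\nu\big[\mathbb E_p\psi-\mathbb E_{p'}\psi\mid s\big]=F'(s)/N .$$

Stability gives $\mathbb E_\nu[\mathbb E_{p_s}\psi^2\mid s]\le V/N$. Using $s(1-s)(p+p')\le p_s$, we obtain

$$\mathbb E_\nu[\mathrm{adv}_\phi\mid s]\ge\frac{c\sqrt{s(1-s)}\,F'(s)-c^2V}{N}.$$

Averaging over $s$ cancels the square root:

$$\mathbb E_\nu\,\mathrm{adv}_\phi\ge\frac{cG/\pi-c^2V}N=\frac{G^2}{4\pi^2VN}\ge2\gamma .$$

Advantages are at most $\frac12$, so $\nu\{\mathrm{adv}_\phi\ge\gamma\}\ge\gamma$. The claim follows from $\nu\le k^N\mu$. ∎

**Proof of the left inequality in Theorem 3.4.** Let a learner $A$ have error at most $\varepsilon$ with probability at least $1-e^{-J}$ on every task. For a classifier $h$, define

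$$T_h(z_1,\dots,z_n)=\Pr\big[\mathrm{disp}_Q(A(z_1,\dots,z_n),h)\le2\varepsilon\big],$$

where the probability is over the seed of $A$.

If $J\ge5$, put $n'=n$ and $J'=J$. If $J<5$, view $T_h$ as a randomized test and replace it by the majority of $\ell$ independent copies. Here $\ell\ge5$ is an absolute constant that reduces error $e^{-1}$ to $e^{-5}$. In that case put $n'=\ell n$ and $J'=5$.

Apply Lemma B.1 to this test. Then apply Lemma B.2 with $N=16n'$, $V=6J'$ and $G=J'/2$. We obtain a panel $\mu_h$ with

$$\gamma=\frac{J'}{30720\,n'}\ge\frac{J}{30720\,\ell n}.$$

Now define $\mu$ as follows: run $A$ on a sample from $P_0^n$, call its output $h$, and draw a critic from $\mu_h$. All the constructions are explicit and jointly measurable, so $\mu$ is a panel.

Let $\mathrm{disp}_Q(h_\theta,h_{\theta'})>4\varepsilon$. By (1), the event $\mathrm{disp}_Q(h,h_\theta)\le\varepsilon$ has probability at least $(1-e^{-J})k^{-n}\ge k^{-n}/2$.

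On this event, every classifier within $\varepsilon$ of $h_\theta$ is within $2\varepsilon$ of $h$, and no classifier within $\varepsilon$ of $h_{\theta'}$ is. The test therefore satisfies the hypothesis of Lemma B.1 for $p=P_\theta$ and $p'=P_{\theta'}$. It follows that

$$\mu\{\mathrm{adv}_\phi(\theta,\theta')\ge\gamma\}\ge\tfrac12\gamma k^{-n-N},$$

and so

$$S_{\mu,t}(\theta,\theta')\ge t\gamma-(n+N)\log k-\log(2/\gamma).$$

The subtracted terms and $J$ are all $O(n\log k)$. For $t=Cn^2\log k/J$ with $C$ large enough, the score exceeds $J$. This holds for every pair with disparity above $4\varepsilon$, so $\Delta_{t,J}\le4\varepsilon$. Take the infimum over $\varepsilon$. ∎

## Appendix C. Analysis of the Algorithm

**Proof of Theorem 4.1.** The objective $L$ is continuous in $P_{\theta'}$ for total variation. We may therefore choose $\hat\theta$ measurably from a countable set of tasks whose source laws are dense. Define

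$$X_\phi(\theta')=\sum_i\phi(z_i)-n\mathbb E_{P_{\theta'}}[\phi+\phi^2],\qquad Y_\phi=n\mathbb E_{P_\theta}[\phi-\phi^2]-\sum_i\phi(z_i)$$

on the clean sample. Since $e^u\le1+u+u^2$ for $|u|\le1$, every critic satisfies

$$\mathbb E\,e^{X_\phi(\theta)}\le1,\qquad\mathbb E\,e^{Y_\phi}\le1. \tag{4}$$

By Fubini's theorem and Markov's inequality, with probability at least $1-e^{-J}$ both $L(\theta)$ and $\log\mathbb E_\mu e^{Y_\phi}$ are at most $J+\log2$.

Replacing $r$ examples changes $L$ by at most $r$ at every task. On the clean sample, therefore, $L(\hat\theta)\le L(\theta)+1+2r$.

Finally, $X_\phi(\theta')+Y_\phi=n\,\mathrm{adv}_\phi(\theta,\theta')$. The Cauchy–Schwarz inequality gives

$$2S_{\mu,n/2}(\theta,\hat\theta)\le L(\hat\theta)+\log\mathbb E_\mu e^{Y_\phi}\le2J+2r+1+2\log2 .\qquad∎$$

**Proof of Theorem 4.2.** Condition on $\widehat P$ and $\widehat Q$, which fixes the panel. The labeled inputs are then a sample without replacement from the $m$ source inputs. For any $w\ge0$, Maclaurin's inequality gives

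$$\mathbb E\prod_{i=1}^nw(x_i)\le(\mathbb E_{\widehat P}w)^n.$$

Taking $w(x)=\sum_yf_\theta(x,y)e^{\pm\phi(x,y)}$ proves (4) with $\widehat P$ in place of $P$. The preceding proof now gives the first claim.

For the second claim, fix a panel $\mu$ within $\eta$ of attaining $\Delta_{n/10,J}(P,Q)$. Use hats for quantities computed with $\widehat P$, and put

$$W_\phi=\sup_{\theta,\theta'}\big(\mathrm{adv}_\phi(\theta,\theta')-\widehat{\mathrm{adv}}_\phi(\theta,\theta')\big).$$

The advantage is a sum of $2k$ expectations of some $f_\theta(\cdot,y)$ times a fixed function bounded by $\frac34$. Symmetrization and contraction give $\mathbb EW_\phi\le3k\mathfrak R_m$. Changing one input changes $W_\phi$ by at most $2/m$. The bounded differences inequality for moment generating functions yields

$$\log\mathbb E\,e^{nW_\phi/2}\le\tfrac32kn\,\mathfrak R_m+\frac{n^2}{8m}\le J .$$

With probability at least $1-e^{-J}$, we thus have $\log\mathbb E_\mu e^{nW_\phi/2}\le2J$. On this event, Cauchy–Schwarz gives $2S_{\mu,n/4}\le\widehat S_{\mu,n/2}+2J$ for all pairs.

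If $\widehat S_{\mu,n/2}\le J+2$, then $S_{\mu,n/4}\le5J/2$, and (2) gives $S_{\mu,n/10}\le J$. Hence

$$\Delta_{n/2,J+2}(\widehat P,\widehat Q)\le\Delta_{n/10,J}(P,Q)+\eta+\xi .$$

Combine this with the first claim, and pass from $\widehat Q$ to $Q$ at a further cost of $\xi$. ∎

## Appendix D. Consequences

**Proof of Corollary 3.5.** Apply Theorem 3.4 with $J=D$ and $n=\lceil2D/\eta^2\rceil$. ∎

**Proof of Corollary 3.6.** (a) Under a product measure on $n$ coordinates, two sets at Hamming distance at least $r$ have probabilities whose product is at most $e^{-r^2/n}$ (Marton, 1996).

Apply this to the samples on which the learner survives every permitted replacement, and the samples on which it fails. These sets are at distance more than $\tau n$. The failure probability on clean data is thus at most $2e^{-\tau^2n}\le e^{-\tau^2n/2}$. Apply Theorem 3.4 with $J=\tau^2n/2$.

(b) Theorem 4.1 gives $S_{\mu,n/2}\le2J+2\le4J$. For $n\ge8t$, inequality (2) gives $S_{\mu,t}\le J$. ∎

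**Proof of Theorem 3.7.** (a) Run (3) and output $b_{\hat\theta}$. By Theorem 4.1 and (2), we have $S_{\mu,t}(\theta,\hat\theta)\le J$ with probability at least $1-e^{-J}$. Otherwise the risk is at most $1$.

(b) Let $b_\theta(x,\cdot)$ be the law of the learner's prediction at $x$ under task $\theta$. Then $\mathrm{risk}(b_\theta,\theta)\le B(\theta)$.

For $x\in\mathcal X$ and $U\subseteq\mathcal Y$, let $T$ be the probability, given the sample, that the prediction at $x$ lies in $U$. Put $N=2n$, define $T_R$ as in Lemma B.1, and set

$$g=\mathbb E_{R\subseteq[N]}T_R,\qquad g_i=\mathbb E_{R\subseteq[N]\setminus i}T_R .$$

Then $g-g_i=\mathbb E_R[T_R\sigma_i]$, where $\sigma_i=2\cdot\mathbf 1[i\in R]-1$. By Bessel's inequality, $g$ is $1$-stable. Its mean under $\theta$ is $\beta\,b_\theta(x,U)$, where $\beta=\Pr[|R|\ge n]\ge\frac12$.

Let $\mu$ draw $x\sim Q$, a uniform subset $U$, and then a critic from Lemma B.2 with $G=\eta/4$. Here $\gamma=\eta^2/(2560n)$.

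Suppose that $\mathbb E_Q\mathrm{TV}(b_\theta(x,\cdot),b_{\theta'}(x,\cdot))>\eta$. On a set of $x$ of mass at least $\eta/2$, some $U$ has $b_\theta(x,U)-b_{\theta'}(x,U)>\eta/2$. Therefore

$$S_{\mu,t}(\theta,\theta')\ge t\gamma+\log\big(\tfrac\eta2\,2^{-k}\,\gamma\,k^{-2n}\big),$$

which exceeds $J$ for $t$ of the stated order.

Thus $S_{\mu,t}\le J$ forces the average total variation to be at most $\eta$. In that case $\mathrm{risk}(b_{\theta'},\theta)\le B(\theta)+\eta$. ∎

## Appendix E. Examples

In each construction, $Q$ is a point mass outside the source support, and its label is a bit $s$.

**Proof of Proposition 5.1.** (a) Choose a prime $q\in[k/2,k]$, so that $\log q\ge\frac12\log k$. Put $w=J/(2n)$. Tasks are pairs $(a,s)\in\mathbb F_q^n\times\{0,1\}$. Source examples are of two kinds:

- with probability $1-w$, the input is a uniform $x\in\mathbb F_q^n$ and the label is $\langle a,x\rangle$;
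- with probability $w$, the input is a uniform function $r:\mathbb F_q^n\to\{0,1\}$ and the label is $r(a)\oplus s$.

Take $24n$ examples. By Chernoff's bound, fewer than $4n$ are of the first kind with probability at most $e^{-2n}$. By a union bound, $4n$ such examples fail to determine $a$ with probability at most $q^{-3n}\le e^{-2n}$. No example is of the second kind with probability at most $e^{-12J}$. Outside these events $s$ is determined, and their total probability is at most $3e^{-2J}\le e^{-J}$.

For the discrepancy, draw $a$ uniformly and take the pair $((a,0),(a,1))$. Inputs of the first kind contribute nonpositively to the advantage. Hence $\mathrm{adv}_\phi\le w\beta_a$, where

$$\beta_a=\mathbb E_r\big[(\phi(r,0)-\phi(r,1))(-1)^{r(a)}\big].$$

The functions $(-1)^{r(a)}$ are orthonormal, so $\sum_a\beta_a^2\le1$. With $u=tw$, at most $u^2$ values of $a$ have $\beta_a\ge1/u$. Thus

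$$\mathbb E_ae^{t\,\mathrm{adv}_\phi}\le e+u^2e^uq^{-n}\le e+e^{2u}q^{-n}.$$

For $t\le n^2\log q/J$, this is at most $e+1\le e^J$. Proposition 3.3(a) gives $\Delta_{t,J}=1$.

(b) Take two noiseless tasks, one for each $s$, whose source labels differ only at a point of mass $w=J/(4n)$. Every learner fails on one of them with probability at least $\frac12(1-w)^n\ge\frac12e^{-J/2}>e^{-J}$.

Let $\phi$ equal $\frac12$ and $-\frac12$ on the two labels at that point, and $0$ elsewhere. For each ordered pair of distinct tasks, one of $\phi$ and $-\phi$ has advantage $w/2$. The uniform panel on these two critics has score at least $tw/2-\log2$.

This proves $\Delta_{t,J}=0$ for $t>2(J+\log2)/w$. To obtain the stated constant, increase the mass to $w=J/(3n)$. The failure probability is still at least $\frac12e^{-J/2}$, because $1-w\ge e^{-3w/2}$ for $w\le\frac13$. At $t=9n$ the score is at least $3J/2-\log2>J$. ∎

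**Proof of Proposition 5.3.** Source inputs are bit arrays $(x_{s,j})$ with $s\in\{0,1\}$ and $j\in\mathbb N$. Hypothesis $h_{s,j}$ returns $x_{s,j}$ on the source and $s$ on the target.

Under $P_B$, all bits are independent and fair, so distinct hypotheses have disparity $\frac12$.

Under $P_A$, the array is zero with probability $\frac15$. Otherwise its bits are independent, with mean $\frac14$ for $s=0$ and $\frac34$ for $s=1$. Distinct hypotheses have disparity $\frac12$ if their values of $s$ differ, and $\frac3{10}$ otherwise.

Under $P_A$, the mean label is $\frac15$ or $\frac35$ according to $s$. Thresholding the empirical mean at $\frac25$ fails with probability at most $e^{-2n/25}$.

Under $P_B$, compare the sample law with the law in which labels are independent fair bits. For fixed $s$, the likelihood ratios of the tasks $(s,j)$ have mean $1$ and second moment $2^n$, and are pairwise uncorrelated. Their average over $j\le M$ tends to $1$ in $L^2$ as $M\to\infty$. The mixtures for $s=0$ and $s=1$ thus converge to the same law. Every learner has worst-case failure probability at least $\frac12>e^{-1}$. ∎
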